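# Knots multiply the penalty level: Rates for the global minimizer of BS-SIM in the high-dimensional Gaussian single index model

Claude

*Autonomous unpublished manuscript*

**Abstract:** BS-SIM fits a sparse single index model by cubic spline least squares with a SICA or LASSO penalty. We ask how the number of knots $N$ interacts with the penalty at the global minimizer. We assume independent standard Gaussian predictors and errors, a nonconstant Lipschitz link with a bounded derivative of order $\beta\in\{2,3,4\}$, and a dimension $p$ at most polynomial in the sample size $n$. Both $N$ and the sparsity $q$ are polynomially smaller than $n$. We show that an oscillating spline can amplify many tiny spurious coefficients, so that the knots multiply the penalty level needed to prevent overfitting. For $p\ge n$, $q\ge2$ and any fixed SICA shape parameter, including the LASSO, the best worst-case squared in-sample prediction error is $(q/n)^{\beta/(\beta+1)}$ up to a factor $n^{o(1)}$, even if an oracle chooses $N$ and the penalty level. This is polynomially slower than the usual rate $q/n+n^{-2\beta/(2\beta+1)}$. We determine how small the shape parameter must be to restore the usual rate, and show that a suitable bound on the model size also removes the amplification.

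**MSC 2020 subject classifications:** Primary 62G08; secondary 62J07.

**Keywords and phrases:** Single index model, regression spline, LASSO, SICA, minimal penalty, lower bound.

## 1. Introduction

In the single index model, a response $Y$ depends on a predictor $X\in\mathbb R^p$ through

$$Y=f(X^T\theta_0)+\varepsilon, \tag{1}$$

where the link $f$ and the index $\theta_0$ are unknown. Suppose that $f$ has $\beta$ derivatives and $\theta_0$ has $q$ nonzero entries. One expects the two estimation costs to add, giving a squared error of $n^{-2\beta/(2\beta+1)}+q/n$ up to logarithms. Alquier and Biau [1] attained this rate for bounded designs with a PAC-Bayesian procedure.

Penalized splines are a more direct approach. Wang and Yang [13] estimated $\theta_0$ by profiling out a cubic spline. Radchenko [11] proved high-dimensional upper bounds for an $L_1$-regularized spline estimator. Cheng, Zeng and Zhu [4] added the smooth integration of counting and absolute deviation (SICA) penalty of Lv and Fan [7] to the criterion of [13]. They called the minimizer BS-SIM, and its LASSO limit BL-SIM. With $N\asymp n^{1/5}$ knots and a penalty level $\lambda=O(n^{-1/2})$, they showed that some local minimizer is $\sqrt n$-consistent. Their theorems do not track the dimension.

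Related results suggest that the nonparametric part should do little harm to the LASSO. In the partial linear model, the LASSO keeps its oracle rate [9]. In model (1) with Gaussian predictors, a linear LASSO that ignores $f$ estimates the direction at the usual sparse rate, provided $Y$ is correlated with $X^T\theta_0$ [10]. However, a spline with $N$ knots can have slope of order $N$, and the penalized coefficients enter through that slope. Upper bounds based on a Lipschitz constant therefore pick up a factor $N$. Is this factor a defect of such bounds, or does the estimator really pay it?

In this paper, we show that the global minimizer pays it, under the Gaussian, smoothness and growth conditions (A1)–(A3) below. For example, take $N\asymp n^{1/5}$, a fixed $q\ge2$ and a fixed SICA shape parameter $a$.

- A penalty level of $n^{-1/2}$ times a power of $\log n$ works when $p\le n^{3/5}$. It overfits when $p\ge n^{3/5+c}$, for any fixed $c>0$.
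- When $p\ge n$, the best worst-case squared prediction error over all $\lambda$ is $n^{-3/5+o(1)}$, instead of $n^{-4/5}$.
- If $N$ is tuned as well, this becomes $n^{-\beta/(\beta+1)+o(1)}$, which is the rate of nonparametric regression in two variables.

We also find the dependence on $q$ and $a$. The upper bounds allow unrestricted spline coefficients and knots that move with the index.

The lower bounds use a familiar scheme: a small penalty fits the noise, and a large penalty erases the signal. This scheme is related to the minimal penalties of Birgé and Massart [3], and Bellec [2] developed it for convex estimators in linear regression. Zhang, Wainwright and Jordan [15] obtained slow rates for separable penalties from specially constructed designs. Here the predictors are independent, and the loss comes from the spline. To our knowledge, no such lower bound was previously available for penalized single index estimators.

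Section 2 defines the estimator and explains the mechanism. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in the Supplementary Material that follows.

## 2. Methods

### 2.1. The penalized spline estimator

Let $(x_i,y_i)$, $i=1,\dots,n$, be a sample from (1), with design matrix $\mathbf X$, response vector $\mathbf Y$ and error vector $\varepsilon$. Write $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. Functions act on vectors entry by entry.

For a unit vector $\theta$, let $\mathcal S_\theta$ be the space of cubic splines with $N$ equally spaced interior knots on $[\min_i x_i^T\theta,\max_i x_i^T\theta]$. The two end pieces are extended to the whole line. If the interval is a point, $\mathcal S_\theta$ consists of the constants. Define

$$H(\theta)=\min_{g\in\mathcal S_\theta}\|\mathbf Y-g(\mathbf X\theta)\|_n^2,$$

and let $\hat f_\theta$ attain the minimum. For $a\in(0,\infty]$, put

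$$\psi_a(u)=\frac{au}{a+u},\qquad \psi_\infty(u)=u,\qquad J(\theta)=\sum_{j=2}^p\psi_a(|\theta_j|).$$

The SICA function in [4] is $(1+1/a)\psi_a$, and we absorb this factor into $\lambda$. The function $\psi_a$ is increasing, concave and 1-Lipschitz, and $\frac12\min(u,a)\le\psi_a(u)\le\min(u,a)$. The criterion is

$$Q(\theta)=H(\theta)+\lambda J(\theta),\qquad \theta\in\Theta_d=\{\theta:\|\theta\|_2=1,\ \theta_1>0,\ \|\theta\|_0\le d\}. \tag{2}$$

The choice $d=p$ gives BS-SIM under the unit norm constraint, which [4] recommends for large $p$. A smaller $d$ bounds the model size.

Since $H$ need not be continuous, we call $\hat\theta\in\Theta_d$ a *global minimizer* whenever $Q(\hat\theta)\le\inf_{\Theta_d}Q+1/n$. Our theorems apply to every such $\hat\theta$. Its in-sample prediction error and its index error are

$$\tau=\|\hat f_{\hat\theta}(\mathbf X\hat\theta)-f(\mathbf X\theta_0)\|_n,\qquad \delta=\min\{\|\hat\theta-\theta_0\|_2,\|\hat\theta+\theta_0\|_2\}.$$

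### 2.2. Intuition and notations for the penalty level

Let $m=\min(d,n)$. The following heuristic is made rigorous in Lemma 7.

A spline with $N$ knots can follow $\sin(\omega t)$ for $\omega$ almost as large as $N$. Perturb the index by a vector of length $1/\omega$, spread over $m$ irrelevant predictors. The phase of the sine then changes by order one, so these $m$ coefficients can remove about $m/n$ from $H$. The perturbation disturbs the true signal by only about $N^{-2}$ in squared error, and its $L_1$ norm is about $\sqrt m/N$. When $m/n\gg N^{-2}$, it is therefore profitable unless $\lambda$ reaches

$$\lambda_0=\frac{N\sqrt m}{n}.$$

The ordinary $L_1$ and $L_0$ penalty levels are $n^{-1/2}$ and $1/(na)$. Accordingly, define

$$\lambda_*=\max\Big\{\frac1{\sqrt n},\frac1{na},\lambda_0\Big\},\qquad K=n\min(\lambda_*^2,a\lambda_*)=\max\Big\{1,\ \min\Big(\frac{N^2m}{n},\,aN\sqrt m\Big)\Big\}. \tag{3}$$

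The number $K$ will be the factor by which the sparse rate $q/n$ is inflated.

## 3. Theoretical properties

Fix $c_0\in(0,1/2]$ and $\beta\in\{2,3,4\}$. The other model and tuning parameters may depend on $n$. We use the following conditions throughout.

**(A1)** The $x_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1)$ are all independent.

**(A2)** The link satisfies $f\in C^\beta(\mathbb R)$, $|f'|\le1/c_0$ and $|f^{(\beta)}|\le1/c_0$. Moreover, $|f'|\ge c_0$ on some subinterval of $[-1/c_0,1/c_0]$ of length $c_0$.

**(A3)** We have $d\le p\le n^{1/c_0}$, $1\le N\le n^{1-c_0}$ and $q\le\min(d,n^{1-c_0})$. The index $\theta_0\in\Theta_d$ is supported in $S=\{1,\dots,q\}$.

Put $L=\log n$. We write $A\lesssim B$ if $A\le L^CB$ for large $n$. Constants $C$ and $c'$ may change from line to line, and depend only on $c_0$ and the fixed exponents in a statement. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-M})$ for every $M$, uniformly under the stated conditions.

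### 3.1. Estimation above the critical penalty level

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C_*$ such that w.o.p., for all $a\in(0,\infty]$ and all $\lambda\ge L^{C_*}\lambda_*$,*

$$\tau^2+\delta^2\lesssim q\min(\lambda^2,a\lambda)+\frac Nn+N^{-2\beta}.$$

*In particular, $\lambda=L^{C_*}\lambda_*$ gives*

$$\tau^2+\delta^2\lesssim\frac{qK}{n}+\frac Nn+N^{-2\beta}. \tag{4}$$

The last two terms are the usual spline variance and squared bias. We have $K=1$ if either $m\le n/N^2$ or $a\le1/(N\sqrt m)$. Thus the bound $d\le n/N^2$ on the model size removes the inflation, for the LASSO as well and for every $p$ allowed by (A3).

### 3.2. Overfitting below the critical penalty level

The next theorem shows that the term $\lambda_0$ in (3) is necessary. It applies to every admissible link and index.

**Theorem 2.** *Assume (A1)–(A3). Suppose that, for a fixed $c>0$,*

$$N^2m\ge n^{1+c},\qquad N+q\le n^{-c}m, \tag{5}$$

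*and that $N^2q\le n$. Then w.o.p., for all $a\in(0,\infty]$ and all $0\le\lambda\le n^{-c}\lambda_0$,*

$$\tau^2\gtrsim m/n\qquad\text{and}\qquad\|\hat\theta\|_0\gtrsim m.$$

*If $m=n$, then $\tau$ is bounded below by a positive constant.*

Up to logarithms, the estimator selects at least $m$ irrelevant predictors and fits the corresponding amount of noise.

### 3.3. Optimal selection of the penalty level

Raising $\lambda$ to the critical level erases small coefficients. For $q\ge2$, define

$$\theta(b)=\big(\sqrt{1-(q-1)b^2},\ \underbrace{b,\dots,b}_{q-1},\ 0,\dots,0\big)^T.$$

**Theorem 3.** *Assume (A1)–(A3) and $q\ge2$. Suppose that, for a fixed $c>0$,*

$$n^c\le K\le\frac mq,\qquad\frac Nn+N^{-2\beta}\le n^{-c}\,\frac{qK}n.$$

*Fix $\kappa\in(0,c)$, and let $\theta_0=\theta(b)$ with $b^2=n^{-\kappa}K/n$. Then w.o.p., simultaneously for all $\lambda\ge0$:*

*(a) $\tau^2\gtrsim n^{-\kappa}qK/n$;*

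*(b) if $\|\hat\theta\|_0\le n$, then $\delta^2\gtrsim n^{-\kappa}\min(qK/n,\,N^{-2})$.*

Since $\kappa$ is arbitrary, (4) has the correct exponent for prediction in this range, even for $f(t)=t$. The bound is simultaneous in $\lambda$, so it covers cross-validation, information criteria and oracle choices.

**Remark 1.** The condition in (b) holds if $d\le n$. It also holds for every exact minimizer with $\lambda>0$. To see this, suppose $\|\theta\|_0>n$. If $\mathbf X\theta=0$, then $e_1=(1,0,\dots,0)^T$ has a smaller criterion. Otherwise, choose $v\ne0$, supported in the support of $\theta$, with $\mathbf Xv=0$. Near $\theta$ on the unit circle of $\operatorname{span}(\theta,v)$, the function $H$ is constant. Each nonzero $|\theta_j|$ is a positive sinusoid in the angle, so $J$ is strictly concave there. Hence $\theta$ is not a minimizer.

Table 1 applies Theorems 1–3 to the number of knots used in [4].

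| Dimension $p=n^\gamma$ | $\lambda_*$ | $\tau^2$ at $\lambda=L^{C_*+1}n^{-1/2}$ | Worst-case $\tau^2$ at the best $\lambda$ |
|---|---|---|---|
| $\gamma\le3/5$ | $n^{-1/2}$ | at most $n^{-4/5}$ | at most $n^{-4/5}$ |
| $3/5<\gamma\le4/5$ | $\sqrt p\,n^{-4/5}$ | at least $p/n$ | at most $n^{-4/5}$ |
| $4/5<\gamma<1$ | $\sqrt p\,n^{-4/5}$ | at least $p/n$ | $p\,n^{-8/5}$ |
| $\gamma\ge1$ | $n^{-3/10}$ | inconsistent | $n^{-3/5}$ |

TABLE 1. *Orders, up to $n^{o(1)}$, for $d=p$, $N\asymp n^{1/5}$, fixed $q\ge2$ and fixed $a\in(0,\infty]$.*

In the last row, Theorem 3(b) and Remark 1 show that an exact minimizer with $\lambda>0$ has worst-case index error at least $n^{-3/10-o(1)}$. Theorem 1 attains this order.

### 3.4. Optimal selection of the number of knots

Using fewer knots reduces $K$ but increases the approximation error. Define

$$r=\min\Big\{\Big(\frac qn\Big)^{\frac\beta{\beta+1}},\ \Big(\frac{qa}{\sqrt n}\Big)^{\frac{2\beta}{2\beta+1}}\Big\},\qquad r_0=\frac qn+n^{-\frac{2\beta}{2\beta+1}}.$$

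Here $r_0$ is the usual additive rate.

**Theorem 4.** *Assume (A1)–(A3) and $d\ge n$.*

*(a) With $N=\lceil(r+r_0)^{-1/(2\beta)}\rceil$ and $\lambda=L^{C_*}\lambda_*$, we have $\tau^2+\delta^2\lesssim r+r_0$ w.o.p.*

*(b) Suppose that $q\ge2$ and $r\ge n^cr_0$ for a fixed $c>0$. For every fixed $\kappa>0$, there are $f$ and $\theta_0$, depending on $n$ and satisfying (A2)–(A3), such that w.o.p.*

$$\tau^2\ge n^{-\kappa}r\qquad\text{for all }1\le N\le n^{1-c_0}\text{ and all }\lambda\ge0.$$

For fixed $a\in(0,\infty]$ and large $n$, we have $r=(q/n)^{\beta/(\beta+1)}$, and $r\ge n^cr_0$ holds for some $c>0$. The optimally tuned rate is then $(q/n)^{\beta/(\beta+1)}n^{o(1)}$ for $q\ge2$.

For $a$ depending on $n$, put

$$a_0=n^{-1/2}\big\{q^{-1}+(q/n)^{1/(2\beta)}\big\}.$$

If $a\le a_0$, part (a) attains $r_0$ up to logarithms. If $a\ge n^ca_0$ and $q\ge2$, part (b) shows that no choice of $N$ and $\lambda$ in its range attains $r_0$.

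## 4. Conclusion

Under (A1)–(A3), the knots and the penalty cannot in general be tuned separately at the global minimizer. For $p\ge n$, $q\ge2$ and fixed $a$, their interaction changes the best exponent that BS-SIM can attain. The inflation factor disappears if $a\le1/(N\sqrt m)$ or if the model size is bounded by $n/N^2$. This gives a reason to prefer a strongly concave SICA penalty even when the predictors are independent.

The results are asymptotic and leave logarithmic factors undetermined. They do not contradict the existence of a good local minimizer in [4], and they do not say which minimizer coordinate descent finds. Whether that algorithm avoids the oscillating fits constructed here remains open.

## Supplementary Material

We use standard Gaussian concentration, the Sudakov–Fernique and Dudley inequalities, and the Bernstein and Hoeffding inequalities; see [12]. We also use two further facts.

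- If $F\in C^j$ with $1\le j\le4$, then some cubic spline with equally spaced knots of mesh $h$ approximates $F$ uniformly within $Ch^j\sup|F^{(j)}|$ [5, Chapter XII].
- For a class of sets with shatter coefficient $\mathsf S(n)$, the probability that some empirical frequency differs from its mean by more than $x$ is at most $8\mathsf S(n)e^{-nx^2/32}$ [6, Theorem 12.5].

### S.1. Notations and nets

We work on the event that $\max|x_{ij}|\le L$, $\max|\varepsilon_i|\le L$ and $\|\varepsilon\|_n=1+o(1)$, which holds w.o.p.

Let $\mathcal T(k,R)$ be the set of unit vectors $\theta$ for which $\theta-\theta_0=h'+h''$, where $h'$ and $h''$ have disjoint supports, $\|h'\|_0\le k$ and $\|h''\|_1\le R$. Put

$$D=N+k+N^2R^2.$$

In the proofs we take $k\in\{0,\dots,p\}$ and let $R\le3\sqrt p$ be a positive multiple of $1/n$. There are polynomially many such pairs, so a union bound makes statements simultaneous over them. Rounding $R$ up then extends Lemmas 3–6 to all $k,R\ge0$.

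For a unit vector $\theta$ and $g\in\mathcal S_\theta$, write

$$\tau=\|g(\mathbf X\theta)-f(\mathbf X\theta_0)\|_n,\qquad\Gamma=\langle\varepsilon,g(\mathbf X\theta)-f(\mathbf X\theta_0)\rangle_n,\qquad\delta=\|\theta-\theta_0\|_2.$$

For $g=\hat f_\theta$, we have

$$H(\theta)-\|\varepsilon\|_n^2=\tau^2-2\Gamma. \tag{S1}$$

The fitted values and $J$ are even in $\theta$. When analyzing $\hat\theta$, we change its sign if necessary so that $\hat\theta^T\theta_0\ge0$. The notation then agrees with Section 2.

The first lemma is Maurey's sampling argument, in the sup-norm form studied in [14].

**Lemma 1.** *For $n^{-3}\le u\le1/2$, there is a nonrandom set $\mathcal N(u)$ of vectors with norms in $[1/2,3/2]$ such that*

$$\log|\mathcal N(u)|\lesssim1+k+R^2/u^2,$$

*and every $\theta\in\mathcal T(k,R)$ has a $\tilde\theta\in\mathcal N(u)$ with $\|\theta-\tilde\theta\|_2\le u$ and $\|\mathbf X(\theta-\tilde\theta)\|_\infty\le u$.*

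*Proof.* Round $h'$ to a grid of mesh $u/(2pL)$. This gives at most $(Cp^2L/u)^k$ possibilities and an error of at most $u/2$ in both norms.

Write $h''$ as the mean of a random vector with values in $\{0,\pm Re_1,\dots,\pm Re_p\}$. Average $M=\lceil32L^3R^2/u^2\rceil$ independent copies. By Markov's inequality, the Euclidean error exceeds $u/2$ with probability at most $1/(8L^3)$. By Hoeffding's inequality, the error in $\|\mathbf X\cdot\|_\infty$ exceeds $u/2$ with probability at most $2n^{-3}$. Hence one of the at most $(2p+1)^M$ possible averages works. Finally, discard all candidates with norm outside $[1/2,3/2]$. ∎

### S.2. Uniform inequalities for splines

A spline may be very steep where there are few observations. We first isolate those observations.

Set $w=1/(NL)$. Define cells $I_j=[jw,(j+1)w)$ and neighborhoods $U_j=I_{j-1}\cup I_j\cup I_{j+1}$. Fix $\tilde\theta\in\mathcal N(w/2)$, and let $n_j$ count the $x_i^T\tilde\theta$ in $I_j$. We use the following terms.

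- The cell $I_j$ is *regular* if $I_j\subset[-L,L]$ and $\frac12\mathbb En_j\le n_j\le2\mathbb En_j$.
- It is *good* if $I_{j-20},\dots,I_{j+20}$ are all regular.
- Observation $i$ is good if $x_i^T\tilde\theta$ lies in a good cell, and *bad* otherwise.
- A vector $\theta$ is *attached* to $\tilde\theta$ if $\|\mathbf X(\theta-\tilde\theta)\|_\infty\le w/2$.
- For $\zeta>0$, a function $F\in C^1$ is *$\zeta$-smooth* if on each interval of length $50w$ some cubic $P$ satisfies $|F-P|+w|F'-P'|\le\zeta$.

By Taylor's theorem, $f$ is $N^{-\beta}$-smooth for large $n$.

**Lemma 2.** *There is a constant $C_0$ such that w.o.p. the following hold whenever $D\le n/L^{C_0}$ and $\tilde\theta\in\mathcal N(w/2)$.*

*(a) The number of bad observations is $\lesssim D$.*

*(b) Let $\theta$ be attached to $\tilde\theta$, let $g\in\mathcal S_\theta$, and let $F$ be $\zeta$-smooth. Put $\Delta=g-F$ and $M_j=\sup_{U_j}(|\Delta|+w|\Delta'|)$. Then*

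$$\frac1n\sum_{j\text{ good}}n_jM_j^2\le C\big(\|\Delta(\mathbf X\theta)\|_n+\zeta\big)^2.$$

*Proof.* (a) Let $A$ be a union of cells in $[-L,L]$, or the complement of such a union. Let $n(A)$ count the $x_i^T\tilde\theta$ in $A$. Bernstein's inequality and a union bound give, w.o.p. for all $A$ and $\tilde\theta$,

$$|n(A)-\mathbb En(A)|\le\tfrac14\mathbb En(A)+Cx,\qquad x=L^2+\log|\mathcal N(w/2)|+2L/w\lesssim D.$$

Apply this to the union of the overfull cells and to the union of the underfull cells. Both unions have expected count $\lesssim D$.

Since $Lw\le1$, the density of $x_i^T\tilde\theta$ varies by a bounded factor over any 41 consecutive cells in $[-L,L]$. Its mass outside $[-L+1,L-1]$ is at most $1/n$. The complement of the good cells therefore has expected count $\lesssim D$, and hence actual count $\lesssim D$.

(b) Both $[-2,-1]$ and $[1,2]$ have expected count at least $c'n$. For large $C_0$, each therefore contains a regular cell, and regular cells are nonempty. Thus the range of $\mathbf X\theta$ has length at least 1, and the knots are at least $1/(N+1)\ge50w$ apart.

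Fix a good $j$, and let $F_j$ be the approximating cubic for $F$ on $I_{j-20}\cup\dots\cup I_{j+20}$. Let $P$ be a polynomial piece of $g$ whose interval meets $U_j$. That interval contains either all of $I_{j+2},\dots,I_{j+20}$ or all of $I_{j-20},\dots,I_{j-2}$. By symmetry, assume the former.

For $l=1,\dots,4$, choose $i_l$ to minimize $|\Delta(x_i^T\theta)|$ among the $i$ with $x_i^T\tilde\theta\in I_{j+4l}$. The four points $x_{i_l}^T\theta$ lie in the interval of $P$ and are at least $w$ apart. Lagrange interpolation gives

$$\sup_{U_j}\big(|P-F_j|+w|P'-F_j'|\big)\le C\Big(\max_l|\Delta(x_{i_l}^T\theta)|+\zeta\Big). \tag{S2}$$

Each $\Delta(x_{i_l}^T\theta)^2$ is at most the average of $\Delta(x_i^T\theta)^2$ over its cell, and $n_j\le Cn_{j+4l}$. Square (S2), multiply by $n_j$ and sum over $j$. Each cell is used a bounded number of times, which proves (b). ∎

**Lemma 3.** *Let $F$ be nonrandom and $\zeta$-smooth. Then w.o.p., for all $\theta\in\mathcal T(k,R)$ and $g\in\mathcal S_\theta$, the function $\Delta=g-F$ satisfies*

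$$|\langle\varepsilon,\Delta(\mathbf X\theta)\rangle_n|\lesssim\sqrt{D/n}\,\big(\|\Delta(\mathbf X\theta)\|_n+\zeta\big).$$

*Proof.* If $D>n/L^{C_0}$, use the Cauchy–Schwarz inequality. Otherwise, condition on $\mathbf X$, fix $\tilde\theta\in\mathcal N(w/2)$, and consider the $\theta\in\mathcal T(k,R)$ attached to it. By Lemma 2(a), the bad observations contribute $\lesssim\sqrt{D/n}\,\|\Delta(\mathbf X\theta)\|_n$.

For the good observations, put $\sigma=n^{-1/2}(\|\Delta(\mathbf X\theta)\|_n+\zeta)^{-1}$. Let $\mathcal G$ be the family of all resulting functions $\sigma\Delta$. Let $\mathcal V$ be the set of vectors $(\sigma\Delta(x_i^T\theta))_{i\text{ good}}$, which lies in the Euclidean unit ball. We bound its covering numbers.

On $U_j$, for good $j$,

$$\sigma\Delta=\sigma(g-F_j)-(\sigma\zeta)\,\frac{F-F_j}{\zeta}.$$

The first term is a continuous piecewise cubic with at most one knot. By (S2), its pieces have bounded coefficients in the variable $t/w-j$. Thus $\sigma\Delta$ on $U_j$ depends in a Lipschitz way on ten bounded parameters: eight coefficients, the rescaled knot and $\sigma\zeta$. There are $\lesssim N$ good cells. Hence $\mathcal G$ has an $n^{-2}$-net, in the supremum norm over the good $U_j$, that consists of members of $\mathcal G$ and has log-cardinality $\lesssim N$.

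For $1/n\le u\le1$, Lemma 1 gives a $uw$-net of the attached vectors in $\|\mathbf X\cdot\|_\infty$, consisting of attached vectors, with log-cardinality $\lesssim1+k+N^2R^2/u^2$. For $G\in\mathcal G$ and attached $\theta,\theta'$, Lemma 2(b) gives

$$\sum_{i\text{ good}}\{G(x_i^T\theta)-G(x_i^T\theta')\}^2\le Cw^{-2}\|\mathbf X(\theta-\theta')\|_\infty^2.$$

The entropy of $\mathcal V$ at radius $Cu$ is therefore $\lesssim D/u^2$. Dudley's inequality, truncated at $u=1/n$, yields

$$\mathbb E_\varepsilon\sup_{v\in\mathcal V}\Big|\sum_{i\text{ good}}\varepsilon_iv_i\Big|\lesssim n^{-1/2}+\int_{1/n}^1\frac{\sqrt D}{u}\,du\lesssim\sqrt D.$$

Since $\log|\mathcal N(w/2)|\lesssim D$, Gaussian concentration shows that w.o.p. the supremum is $\lesssim\sqrt D$ for every $\tilde\theta$. Dividing by $n\sigma$ completes the proof. ∎

**Lemma 4.** *W.o.p., for all $\theta\in\mathcal T(k,R)$ with $k\le n$,*

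$$\|f(\mathbf X\theta)-f(\mathbf X\theta_0)\|_n\lesssim\delta+\frac R{\sqrt n},\qquad|\langle\varepsilon,f(\mathbf X\theta)-f(\mathbf X\theta_0)\rangle_n|\lesssim\frac{\sqrt k\,\delta+R}{\sqrt n}+\frac1n.$$

*Proof.* By a union bound, every submatrix of at most $n$ columns of $\mathbf X$ has operator norm $\lesssim\sqrt n$. Split $h''$ into blocks of $n$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\delta+R/\sqrt n$. The first bound follows because $f$ is Lipschitz.

For the second, condition on $\mathbf X$ and restrict to $\|\theta-\theta_0\|_1\le\rho$. By the Sudakov–Fernique inequality, the expected supremum is at most $C\rho\,\mathbb E_\varepsilon\|\mathbf X^T\varepsilon\|_\infty/n\lesssim\rho/\sqrt n$. The standard deviations are also $\lesssim\rho/\sqrt n$. Apply Gaussian concentration for dyadic $\rho\ge1/n$, and use $\|\theta-\theta_0\|_1\le\sqrt k\,\delta+R$. ∎

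The next lemma uses the small-ball idea of [8]. It includes a stronger conclusion for

$$f_\omega(t)=t+\omega^{-\beta}\sin(\omega t),$$

which satisfies (A2) when $\omega\ge100$.

**Lemma 5.** *There is a constant $C_1\ge C_0$ such that w.o.p., whenever $D\le n/L^{C_1}$, $\theta\in\mathcal T(k,R)$, $\theta^T\theta_0\ge0$ and $g\in\mathcal S_\theta$,*

$$\delta\lesssim\tau+R/\sqrt n+1/n.$$

*If $f=f_\omega$ with $\omega\ge100N$, the same bound holds for $\delta+\omega^{-\beta}$.*

*Proof.* Fix $\theta'\ne0$, and let $\varrho$ be the sine of its angle with $\theta_0$. Put $\eta=\varrho$ for the first assertion and $\eta=\varrho+\omega^{-\beta}$ for the second.

*Step 1: a population bound.* We claim that every piecewise cubic $g$ with at most $N$ knots satisfies

$$\mathbb P\big(|g(X^T\theta')-f(X^T\theta_0)|\ge c'\eta\big)\ge c'. \tag{S3}$$

Let $I$ be the interval in (A2), and put $p_I=\mathbb P(X^T\theta_0\in I)$. Given $X^T\theta'$, the variable $X^T\theta_0$ is Gaussian with standard deviation $\varrho$. The $t\in I$ with $|g(X^T\theta')-f(t)|<c_0p_I\varrho/2$ form an interval of length at most $p_I\varrho$, whose conditional probability is at most $p_I/2$. This proves (S3) with $\eta=\varrho$.

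For $f_\omega$, it remains to treat $\varrho\le c''\omega^{-\beta}$, where $c''$ is a small constant. By rescaling the argument of $g$, assume that $\|\theta'\|_2=1$ and $\theta'^T\theta_0\ge0$. Consider the $t\in[0,1]$ for which $|\sin\omega t|\ge1/2$ and $[t,t+4\pi/\omega]$ contains no knot. These $t$ have Lebesgue measure at least $1/2$.

At each such $t$, the fourth difference of $g-f_\omega$ with step $\pi/\omega$ has magnitude at least $8\omega^{-\beta}$. Hence $|g-f_\omega|\ge\omega^{-\beta}/2$ at one of its five nodes. This inequality therefore holds on a subset of $[0,2]$ of measure at least $1/10$. By Chebyshev's inequality, $|f_\omega(X^T\theta')-f_\omega(X^T\theta_0)|>\omega^{-\beta}/4$ has probability at most $C(c'')^2$. Taking $c''$ small proves (S3).

*Step 2: an empirical bound.* Take $u=L^CR/\sqrt n$, with $C$ large enough that the contribution of $R^2/u^2$ to Lemma 1 is at most $n/L$. For large $C_1$,

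$$\log|\mathcal N(u)|\le2n/L,\qquad u/w\le L^{C+1-C_1/2}\le1/2.$$

The sets $\{(t,z):|g(t)-z|\ge c'\eta\}$ have shatter coefficient at most $(n+1)^{C(N+1)}$. Indeed, the knots divide the ordered sample into $N+1$ runs. On each run, the set is determined by two sign conditions on functions in the span of $1,t,t^2,t^3,z$.

The Vapnik–Chervonenkis inequality and a union bound now give the following w.o.p. For every $\theta'\in\mathcal N(u)$ and every $g$, the event in (S3) occurs for at least $c'n/2$ observations.

*Step 3: transfer to $\theta$.* Attach $\theta$ to some $\tilde\theta\in\mathcal N(w/2)$, and approximate it by $\theta'\in\mathcal N(u)$. Apply Lemma 2 with $F=f$. For a good observation in cell $I_j$, both $x_i^T\theta$ and $x_i^T\theta'$ lie in $U_j$, so

$$|g(x_i^T\theta')-g(x_i^T\theta)|\le u(c_0^{-1}+M_j/w).$$

For large $C_1$, there are $o(n)$ bad observations. Step 2 and Lemma 2(b) therefore give

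$$\eta\le C\Big\{\tau+u+\frac uw\big(\|\Delta(\mathbf X\theta)\|_n+N^{-\beta}\big)\Big\}.$$

Lemma 4 gives $\|\Delta(\mathbf X\theta)\|_n\lesssim\tau+\delta+R/\sqrt n$, and $N^{-\beta}/w\le L$. Comparing distances to the line through $\theta_0$ gives $\delta/\sqrt2\le\frac32\varrho+u$. Thus

$$\delta+\eta\lesssim\tau+R/\sqrt n+(u/w)\delta.$$

The implied power of $L$ does not depend on $C_1$. Increasing $C_1$ absorbs the last term. ∎

**Lemma 6.** *Put $\bar D=\min(D,n)$. W.o.p., for all $\theta\in\mathcal T(k,R)$ with $\theta^T\theta_0\ge0$ and all $g\in\mathcal S_\theta$,*

$$|\Gamma|\lesssim\sqrt{\bar D/n}\,(\tau+N^{-\beta})+\frac R{\sqrt n}+\frac1n,\qquad\delta\lesssim\tau+\sqrt{\bar D/n}.$$

*Proof.* If $D>n/L^{C_1}$, use $|\Gamma|\le2\tau$ and $\delta\le2$. Otherwise, write

$$\Gamma=\langle\varepsilon,(g-f)(\mathbf X\theta)\rangle_n+\langle\varepsilon,f(\mathbf X\theta)-f(\mathbf X\theta_0)\rangle_n.$$

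Apply Lemmas 3 and 4, and bound $\delta$ by Lemma 5. ∎

Two choices of $(k,R)$ will recur for $\theta\in\pm\Theta_d$. The choice $(d+q,0)$ gives

$$|\Gamma|\lesssim\sqrt{\frac{N+m}n}\,(\tau+N^{-\beta})+\frac1n,\qquad\delta\lesssim\tau+\sqrt{\frac{N+m}n}. \tag{S4}$$

For the other, put $J_o=\sum_{j\notin S}\psi_a(|\theta_j|)$. Assign to $h'$ the coordinates in $S$ and those with $|\theta_j|>a$. This shows that

$$\theta\in\mathcal T(q+2J_o/a,\ 2J_o). \tag{S5}$$

### S.3. An oscillating competitor

**Lemma 7.** *Let $\theta_*\in\Theta_d$ be nonrandom and supported in $S$. The following hold w.o.p.*

*(a) $H(\theta_*)-\|\varepsilon\|_n^2\lesssim\|\theta_*-\theta_0\|_2^2+N^{-2\beta}+1/n$.*

*(b) Under (5), there is a $\theta\in\Theta_d$ such that, for an absolute constant $c_1>0$ and all $a$,*

$$H(\theta)-\|\varepsilon\|_n^2\le-c_1\frac mn+L^C\|\theta_*-\theta_0\|_2^2,\qquad J(\theta)\le J(\theta_*)+L^C\frac{\sqrt m}N.$$

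*Proof.* (a) The entries of $\mathbf X\theta_*$ lie in $[-L,L]$. Choose a spline approximation $g\in\mathcal S_{\theta_*}$ to $f$ that depends only on $\mathbf X$. Then $z=g(\mathbf X\theta_*)-f(\mathbf X\theta_0)$ satisfies $\|z\|_n\lesssim N^{-\beta}+\|\theta_*-\theta_0\|_2$. By independence, $|\langle\varepsilon,z\rangle_n|\le L\|z\|_n/\sqrt n$. Expanding $\|\varepsilon-z\|_n^2$ proves (a).

(b) *Step 1: a Gaussian representation.* Fix $B\subset S^c$ of size $k_0=\lfloor m/1000\rfloor$. Let $\nu\ne0$ be a vector in $\mathbb R^n$ determined by $(\mathbf X_S,\varepsilon)$. Put $v=\mathbf X_B^T\nu/\|\mathbf X_B^T\nu\|_2$, extended by zeros to $\mathbb R^p$. We claim that

$$\mathbf Xv=Z+\mu\nu,\qquad\mu=(1+o(1))\frac{\sqrt{k_0}}{\|\nu\|_2}\quad\text{w.o.p.}, \tag{S6}$$

where $Z\sim N(0,I_n)$ is independent of $(\mathbf X_S,\varepsilon)$.

To see this, condition on $(\mathbf X_S,\varepsilon)$ and put $\bar\nu=\nu/\|\nu\|_2$. The vector $\mathbf X_B^T\bar\nu\sim N(0,I_{k_0})$ is independent of $(I-\bar\nu\bar\nu^T)\mathbf X_B$. Take an auxiliary independent standard Gaussian $Z_0$, and set $Z=(I-\bar\nu\bar\nu^T)\mathbf Xv+Z_0\bar\nu$. Then (S6) holds with $\mu=(\|\mathbf X_B^T\bar\nu\|_2-Z_0)/\|\nu\|_2$.

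*Step 2: the index.* Let $\omega=N/L^{C_2}$, with $C_2$ chosen below. By (5), $\omega$ grows at least like a power of $n$. Put

$$T=\mathbf X\theta_*,\qquad\nu_i=\varepsilon_i\cos(\omega T_i),\qquad\gamma=\sqrt{1+\omega^{-2}},\qquad\theta=\frac{\theta_*+v/\omega}\gamma.$$

Then $\theta\in\Theta_d$ and $J(\theta)\le J(\theta_*)+\sqrt m/\omega$. Since $\|\nu\|_n^2=\frac12+o(1)$, we have $\mu=(1+o(1))\mu_0$, where $\mu_0=\sqrt{2k_0/n}\le0.045$.

Let $z=\sin(\omega\gamma\mathbf X\theta)$. By (S6), $\langle\varepsilon,z\rangle_n=\Phi(\mu)$, where

$$\Phi(x)=\frac1n\sum_i\varepsilon_i\sin(\omega T_i+Z_i+x\nu_i).$$

W.o.p., $|\Phi(0)|\lesssim n^{-1/2}$ and $\sup|\Phi''|\le n^{-1}\sum|\varepsilon_i|^3\le2$. Moreover, $\Phi'(0)\ge0.3$ w.o.p., because it is an average of independent subexponential variables with mean

$$\mathbb E\{\cos(\omega T_1)\cos(\omega T_1+Z_1)\}=e^{-1/2}\,\mathbb E\cos^2(\omega T_1)\ge\tfrac12e^{-1/2}>0.303.$$

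Since $m\ge n^c$, we have $\Phi(0)=o(\mu_0)$. Taylor's theorem gives

$$\langle\varepsilon,z\rangle_n\ge\alpha,\qquad\text{where }\alpha=\mu_0/5\asymp\sqrt{m/n}. \tag{S7}$$

*Step 3: the spline.* Define the nonrandom quantities

$$F(t)=f(t)+\alpha\sin(\omega\gamma t),\qquad\zeta=L^5\{N^{-\beta}+\alpha(\omega/N)^4\}.$$

The function $F$ is $\zeta$-smooth. By (S6), the entries of $\mathbf X\theta$ lie in $[-2L,2L]$. Approximating the two summands of $F$ separately gives a $g\in\mathcal S_\theta$ with $\|(g-F)(\mathbf X\theta)\|_\infty\le\zeta$.

Write $g(\mathbf X\theta)-f(\mathbf X\theta_0)=\alpha z+z'$, where

$$z'=f(\mathbf X\theta)-f(\mathbf X\theta_0)+(g-F)(\mathbf X\theta).$$

Put $\eta=\|\theta_*-\theta_0\|_2+\omega^{-1}+\zeta$. Since $\theta\in\mathcal T(m,0)$ and $N\le m$, Lemmas 3 and 4 give $\|z'\|_n\lesssim\eta$ and $|\langle\varepsilon,z'\rangle_n|\lesssim\alpha\eta+1/n$. By (S7) and $\|z\|_n\le1$,

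$$H(\theta)-\|\varepsilon\|_n^2\le-\alpha^2+L^C(\alpha\eta+\eta^2+1/n)\le-\frac{\alpha^2}2+L^{C'}(\eta^2+1/n).$$

The constant $C'$ does not depend on $C_2$. Choose $C_2$ so that $L^{C'+10}(\omega/N)^8\to0$. By (5), the remaining terms $\omega^{-2}$, $N^{-2\beta}$ and $1/n$ are all $\lesssim n^{-c}m/n$. This proves (b). ∎

### S.4. Proofs of the theorems

From now on, $\tau$, $\delta$, $\Gamma$, $J$ and $J_o$ refer to the global minimizer and its fitted spline. Put

$$V=\frac{N+q}n+N^{-2\beta}.$$

**Proof of Theorem 1.** If $N^2J_o^2\le m$, choose $(k,R)$ as in (S5). Otherwise, choose $(d+q,0)$. Since $\min(N^2J_o^2,m)\le N\sqrt m\,J_o$, in both cases

$$\bar D/n+R/\sqrt n\lesssim V+\lambda_*J_o.$$

Lemma 6 therefore gives

$$2|\Gamma|\le\tfrac12\tau^2+L^C(V+\lambda_*J_o),\qquad\delta^2\lesssim\tau^2+V+\lambda_*J_o.$$

Compare $\hat\theta$ with $\theta_0$, using (S1) and Lemma 7(a). Since $\psi_a$ is 1-Lipschitz and bounded by $a$,

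$$\tau^2+\lambda J_o\le2\Gamma+\lambda\min(\sqrt q\,\delta,qa)+L^CV.$$

For large $C_*$, the term $L^C\lambda_*J_o$ is at most $\lambda J_o/2$. Combining the last two displays yields

$$\tau^2+\delta^2\lesssim\lambda\min(\sqrt q\,\delta,qa)+V.$$

Hence $\tau^2+\delta^2\lesssim q\min(\lambda^2,a\lambda)+V$. The term $q/n$ is absorbed because $K\ge1$. ∎

**Proof of Theorem 2.** Compare $\hat\theta$ with the vector in Lemma 7(b), taking $\theta_*=\theta_0$. This gives

$$\tau^2+c_1\frac mn\le2\Gamma+\lambda\sqrt q\,\delta+\lambda L^C\frac{\sqrt m}N+\frac1n.$$

Here $\lambda\sqrt m/N\le n^{-c}m/n$ and $\lambda\sqrt q\le n^{-c}\sqrt{m/n}$. Also, $\delta\lesssim\tau+\sqrt{m/n}$ by (S4). Thus

$$2\Gamma\ge\tfrac12(\tau^2+c_1m/n). \tag{S8}$$

Condition (5) gives $V\le2n^{-c}m/n$. Together, (S4) and (S8) therefore imply $\tau\gtrsim\sqrt{m/n}$.

Lemma 6 with $(k,R)=(\|\hat\theta\|_0+q,0)$ gives

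$$2\Gamma\le\tfrac12\tau^2+L^C(\|\hat\theta\|_0/n+V).$$

By (S8), $\|\hat\theta\|_0\gtrsim m$. If $m=n$, then (S8) and $\Gamma\le2\tau$ give $\tau\ge c_1/8$. ∎

The remaining lower bounds rest on one more lemma.

**Lemma 8.** *Let $q\ge2$, $b\ge n^{-1/2}$, $\theta_0=\theta(b)$ and $s^2=(q-1)b^2$. Suppose that, for a fixed $c>0$,*

$$E:=s^2+V\le n^{-c}\min\Big\{\frac mn,\ q\lambda_0\min(a,b)\Big\}. \tag{S9}$$

*Fix $\kappa\in(0,c)$. Then w.o.p., for all $\lambda\ge0$, we have $\tau\gtrsim s$. If $\|\hat\theta\|_0\le n$, we also have $\delta\gtrsim\min(s,n^{-\kappa}/N)$.*

*Proof.* Since $E\ge q/n$ and $E\ge qb^2/2$, condition (S9) implies

$$\frac1{an}\le n^{-c}\lambda_0,\qquad\frac1{\sqrt n}\le2n^{-c}\lambda_0. \tag{S10}$$

It also gives $N+q\le n^{-c}m$, so (5) holds for large $n$. We have $J(e_1)=0$ and $\|e_1-\theta_0\|_2^2\le2s^2$. Comparison with $e_1$ through Lemma 7(a) gives

$$\tau^2+\lambda J\le2\Gamma+L^CE. \tag{S11}$$

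*Case 1: $\tau^2>n^{-\kappa}m/n$.* Then $\tau\ge s$. If $\|\hat\theta\|_0\le n$, then $\hat\theta\in\mathcal T(0,\sqrt{2m}\,\delta)$. Lemma 6 and (S11) give

$$\tau^2\lesssim E+N^2\delta^2\frac mn+\delta\sqrt{\frac mn}.$$

The first term is negligible because $\kappa<c$. Hence either $N^2\delta^2\gtrsim n^{-\kappa}$ or $\delta\gtrsim n^{-\kappa}\sqrt{m/n}$. Since $\sqrt{m/n}\ge1/N$, both alternatives give $\delta\gtrsim n^{-\kappa}/N$.

*Case 2: $\tau^2\le n^{-\kappa}m/n$.* Now $\tau+N^{-\beta}\le2n^{-\kappa/2}\sqrt{m/n}$, so (S4) gives $\Gamma=o(m/n)$. Compare $\hat\theta$ with the vector in Lemma 7(b), taking $\theta_*=e_1$. We obtain

$$c_1m/n\le o(m/n)+\lambda L^C\sqrt m/N,$$

and therefore $\lambda\gtrsim\lambda_0$.

Lemma 6 with (S5) and $J_o\le J$ gives

$$|\Gamma|\lesssim(\tau+N^{-\beta})\Big(\sqrt{\frac{N+q+J/a}n}+\frac{NJ}{\sqrt n}\Big)+\frac J{\sqrt n}+\frac1n.$$

Consequently,

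$$2|\Gamma|\le\tau^2+L^C\Big\{E+\Big(\frac1{an}+n^{-\kappa/2}\lambda_0+\frac1{\sqrt n}\Big)J\Big\}.$$

By (S10), the coefficient of $J$ is $o(\lambda)$. Substitution in (S11) yields

$$J\lesssim E/\lambda_0\le n^{-c}q\min(a,b). \tag{S12}$$

Since $\psi_a(b/2)\ge\min(a,b)/4$, fewer than half of $\hat\theta_2,\dots,\hat\theta_q$ have magnitude at least $b/2$. Thus $\delta^2\ge s^2/8$.

Finally, (S12) gives $J/a\le q$ and $NJ/\sqrt n\lesssim E\sqrt{n/m}\le n^{-c}$. The choice (S5) therefore has $D\le n/L^{C_1}$, and Lemma 5 gives

$$s\lesssim\tau+J/\sqrt n+1/n.$$

Here $J/\sqrt n\le qb/\sqrt n\le2n^{-c_0/2}s$ and $1/n\le n^{-1/2}s$. Hence $\tau\gtrsim s$. ∎

**Proof of Theorem 3.** We have $b\ge n^{-1/2}$ and $s^2\ge\frac12n^{-\kappa}qK/n$. Since $K>1$, (3) gives $K/n=\min(\lambda_0^2,a\lambda_0)$. The assumptions then imply

$$E\le3n^{-\kappa}\frac{qK}n,\qquad q\lambda_0\min(a,b)\ge n^{-\kappa/2}\frac{qK}n,\qquad\frac mn\ge\frac{qK}n.$$

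Apply Lemma 8 with $(\kappa/3,\kappa/4)$ in place of $(c,\kappa)$. ∎

**Proof of Theorem 4.** Here $m=n$ and $\lambda_0=N/\sqrt n$. Put $N_*=r^{-1/(2\beta)}$. The definition of $r$ and (A3) give

$$\min\Big(\frac{qN_*^2}n,\ \frac{qaN_*}{\sqrt n}\Big)=r,\qquad r\le n^{-2c_0/3}. \tag{S13}$$

(a) The chosen $N$ is at most $2\min(N_*,n^{1/(2\beta+1)})$. Hence $qK/n\le q/n+4r$, $N/n\le2r_0$ and $N^{-2\beta}\le r+r_0$. Apply (4).

(b) Choose

$$\xi=\min(c_0/20,\kappa/9),\qquad N_1=n^\xi N_*,\qquad\omega=100N_1,\qquad b=\sqrt{r/q}.$$

Take $f=f_\omega$ and $\theta_0=\theta(b)$. Then $b\ge n^{-1/2}$ and $r/2\le s^2\le r$. By a union bound, it suffices to treat each $N$ separately.

*Many knots: $N\ge N_1$.* By (S13), $q\lambda_0\min(a,b)\ge(N/N_*)r$. Since $r\ge r_0$, we have $N_*/n\le r_0\le n^{-c}r$. Therefore

$$E\le3r+\frac Nn\le(3n^{-\xi}+n^{-c})\frac N{N_*}\,r.$$

Also, $E\le3n^{-2c_0/3}+n^{-c_0}$. Thus (S9) holds with a positive exponent independent of $N$, and Lemma 8 gives $\tau^2\gtrsim r$.

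*Few knots: $N<N_1$.* We may assume that $\tau\le\sqrt r$. Put $z=f(\mathbf X\theta_0)-\mathbf Xe_1$, so that $\|z\|_n\lesssim s+\omega^{-\beta}\lesssim\sqrt r$.

Use (S6) with $\nu=\varepsilon$. Then $\mu=\mu_1+o(1)$, where $\mu_1=1000^{-1/2}$. Let $\theta$ be the unit vector proportional to $e_1+\mu_1v/2$. Since linear functions are splines,

$$H(\theta)\le\Big\|\Big(1-\frac{\mu\mu_1}2\Big)\varepsilon-\frac{\mu_1}2Z+z\Big\|_n^2=\Big(1-\frac{\mu_1^2}2\Big)^2+\frac{\mu_1^2}4+o(1)\le1-\frac{\mu_1^2}2.$$

Moreover, $J(\theta)\le\min(\sqrt n,an)$, while $H(\hat\theta)\ge(\|\varepsilon\|_n-\tau)^2=1-o(1)$. Comparing the criteria gives

$$\lambda\ge c'\max\Big(\frac1{\sqrt n},\frac1{an}\Big).$$

Next, $z$ is independent of $\varepsilon$, so $H(e_1)\le\|\varepsilon+z\|_n^2\le\|\varepsilon\|_n^2+L^Cr$. Comparison with $e_1$, together with $\Gamma\le2\tau$, gives $\lambda J\lesssim\tau+r$. Hence

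$$\frac J{\sqrt n}+\frac J{an}\lesssim\tau+r\le2\sqrt r.$$

For the choice (S5), it follows that

$$D/n\lesssim n^{-c_0}+\sqrt r+N_1^2r,\qquad N_1^2r=n^{2\xi}r^{1-1/\beta}\le n^{2\xi-c_0/3}.$$

Thus $D\le n/L^{C_1}$, and the second assertion of Lemma 5 gives

$$100^{-\beta}n^{-\beta\xi}\sqrt r=\omega^{-\beta}\lesssim\tau+r.$$

Since $r\le n^{-c_0/3}\sqrt r$ and $\beta\xi\le c_0/5$, the last term is negligible. Hence $\tau^2\gtrsim n^{-8\xi}r$.

Because $8\xi<\kappa$, both cases give $\tau^2\ge n^{-\kappa}r$ for large $n$. ∎
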